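\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{An exact axiomatization of robust Bayesian persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitano and Yanagita (2026) model a sender who evaluates a menu and an information structure by the worst case over a set of more informative structures, and they propose sufficient conditions for this representation. In their setting, with finitely many states and outcomes and a Bayesian receiver, we give necessary and sufficient conditions for the whole model. We show that, within the model, their key axiom holds only if the players have the same tastes and prior and leakage never affects the sender's evaluations. We then allow leaks with infinitely many signals. If the players have a common prior or affinely independent utilities, this extension is characterized by replacing our one finiteness axiom with a continuity condition. For finite leaks and affinely independent utilities, there is no characterization by axioms whose violations can always be certified by countably many comparisons.
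\end{abstract}

{\bf Keywords:} Bayesian persuasion; Information leakage; Maxmin preferences; Menus

{\bf JEL classification:} D81, D82, D83

\section{Introduction}

\subsection{Motivation}

A sender who releases information can seldom prevent her audience from learning more. Readers check the claims of a report, and sellers combine a platform's data with their own. The Bayesian persuasion model of \citet{KG} leaves this out. \citet{DP} study optimal disclosure by a sender who prepares for it.

\citet{KY}, henceforth KY, ask how such a concern shows up in choice. Their sender ranks pairs of a menu, from which the receiver will choose, and an information structure. In a \emph{robust Bayesian persuasion representation}, she values each pair at its worst case over a subjective set of more informative structures. KY's main theorem derives this representation from six axioms. It has no converse in general. They obtain one for a subclass of representations that they call inclusive.

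The gap between these axioms and the model turns out to be large. We show that a preference in the model satisfies KY's key axiom, \emph{menu-independent leakage}, only if the sender and the receiver have the same tastes and the same prior, and the sender behaves as if nothing leaks. Every sender who has a conflict with the receiver, and every sender who expects to lose from leakage, is thus left out. The purpose of this paper is to characterize the whole model.

\subsection{Model overview}

Let $W(A,\pi)$ be the sender's expected utility when a Bayesian receiver observes the information structure $\pi$, chooses from the finite menu $A$, and breaks ties against her. The representation is
\[
V(A,\sigma)=\inf_{\pi\in\cL(\sigma)}W(A,\pi).
\]
Here $\cL(\sigma)$ is a set of \emph{leaks} of $\sigma$, that is, of structures with finitely many signals that are Blackwell more informative than $\sigma$. Nothing leaks when the sender stays silent.

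We keep four of KY's axioms and add four others. The first says that silence does not leak. The second says that a menu which is better under every leak is better. The other two are independence with respect to lotteries and a preference for hedging. Our two theorems each add one axiom to these eight.

Theorem~\ref{thm1} adds \emph{finite concern}, under which the rejection of a menu can be traced to finitely many leaks. The nine axioms are necessary and sufficient for KY's representation. No relation between the players' tastes or priors is assumed, and $\cL(\sigma)$ need not be closed, convex, or inclusive.

Theorem~\ref{thm2} adds instead \emph{choice continuity}, under which upper contour sets are closed when the receiver's choices converge signal by signal. In this system no axiom asserts the existence of an information structure. If the players have a common prior or affinely independent utilities, the system characterizes the same representation with leaks that may have infinitely many signals. An example shows that this hypothesis cannot be dropped.

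Two further results explain the role of finite concern. Given the eight common axioms, it places no restriction on finitely many strict comparisons (Proposition~\ref{propfinite}). Yet, with affinely independent utilities, it cannot be replaced by axioms whose violations are always certified by countably many comparisons (Proposition~\ref{propcount}).

\subsection{Related literature}

The closest paper is KY, from which we take the domain, the representation, and Axioms 1--4. Their framework builds on \citet{J}, who axiomatizes the Bayesian receiver and the standard sender.

\citet{HOT} characterize a sender who ranks menus by the \emph{best} element of a closed convex set of distributions of posteriors, as well as costly versions of that model. They recover the receiver's taste from the menu preference, whereas we follow KY in observing his choices. Our Axioms 6--8 are analogous to their dominance, independence, and commitment axioms. Their theorems also use an \emph{exposure} axiom, which postulates for each menu a distribution of posteriors that supports the preference at that menu. In Theorem~\ref{thm2} the distributions are derived from continuity, and the worst case need not be attained.

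The use of certainty independence and hedging to obtain a superlinear functional is due to \citet{GS}; \citet{EMS} study hedging between menus. Finite concern is similar in spirit to the finiteness axiom of \citet{DLR}. Our discussion of what data can refute follows \citet{CES}.

The Gilboa--Schmeidler argument yields only finitely additive measures on posteriors, and these need not be experiments. There are two standard routes to countable additivity. Monotone continuity forces the set of measures to be weakly compact, and hence dominated by one probability \citep{CMMT}. The Fatou property, of which choice continuity is a version, suffices when a dominating probability is given \citep{D}. Neither route applies here, since even the set of all leaks is typically undominated. Moreover, \citet{MMS} show, assuming the continuum hypothesis, that without domination the Fatou property can be insufficient. Our proof uses the piecewise linear structure of finite menus and a Baire category argument.

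\section{Model}

\subsection{Setting}

The state space $\Omega=\{1,\dots,n\}$, with $n\ge2$, and the outcome set $X$ are finite. An \emph{act} is a map $f:\Omega\to\Delta(X)$, and $\mathcal A$ is the set of \emph{menus}, that is, nonempty finite sets of acts. Acts are mixed state by state, and $\alpha A+(1-\alpha)B=\{\alpha f+(1-\alpha)g: f\in A,\ g\in B\}$. A lottery $l\in\Delta(X)$ also denotes a constant act, and an act also denotes a singleton menu.

A \emph{signal} is a nonzero vector $s\in[0,1]^\Omega$. An \emph{information structure} $\sigma\in\mathcal E$ is a matrix whose finitely many columns are signals that sum to $(1,\dots,1)$. We write $s\in\sigma$ for its columns, counted with multiplicity. The structure with one column is $o$, and the identity matrix is $\sigma^{full}$. We call $\pi$ a \emph{leak} of $\sigma$, written $\pi\trianglerighteq\sigma$, if $\sigma=\pi\Gamma$ for a Markov matrix $\Gamma$ \citep{B}. The mixture $\alpha\pi\cup(1-\alpha)\pi'$ lists the nonzero columns of $\alpha\pi$ and $(1-\alpha)\pi'$ side by side. Mixtures of leaks of $\sigma$ are leaks of $\sigma$.

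We observe the sender's preference $\succsim$ on $\mathcal A\times\mathcal E$ and the receiver's choices $c^s(A)$ after each signal $s$. As in KY, the receiver is Bayesian throughout:
\[
c^s(A)=\operatorname*{arg\,max}_{f\in A}\sum_\omega u(f_\omega)s_\omega\mu_\omega ,
\]
where $u$ is non-constant and mixture-linear and $\mu$ has full support. The acts that his optimal plans induce under $\pi$ form the menu
\[
c^\pi(A)=\Big\{\Big(\sum_{s\in\pi}s_\omega f^s_\omega\Big)_{\omega\in\Omega}: f^s\in c^s(A)\text{ for each }s\in\pi\Big\}.
\]

\subsection{Robust Bayesian persuasion representations}

Let $v:\Delta(X)\to\R$ be non-constant and mixture-linear, and let $\nu$ be a full-support prior. Put
\[
W(A,\pi)=\sum_{s\in\pi}\min_{f\in c^s(A)}\sum_\omega v(f_\omega)s_\omega\nu_\omega
=\min_{f\in c^\pi(A)}\sum_\omega v(f_\omega)\nu_\omega .
\]

\begin{definition}[KY]\label{def1}
A \textbf{robust Bayesian persuasion representation} of $\succsim$ is a utility function for $\succsim$ of the form $V(A,\sigma)=\inf_{\pi\in\cL(\sigma)}W(A,\pi)$, where each $\cL(\sigma)$ is a nonempty set of leaks of $\sigma$ and $\cL(o)=\{o\}$.
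\end{definition}

The sender's own experiment has finitely many signals, but the receiver's other sources may have more. To allow for this we work with posteriors. Write $\Delta=\Delta(\Omega)$, and let $\nu^s\in\Delta$ be the sender's posterior after $s$. If $\nu^s=p$, then $c^s(A)$ is the set
\[
c_p(A)=\operatorname*{arg\,max}_{f\in A}\sum_\omega \frac{\mu_\omega}{\nu_\omega}\,p_\omega u(f_\omega);
\]
compare \citet{AC}. Define the sender's interim payoff
\[
\varphi_A(p)=\min_{f\in c_p(A)}\sum_\omega p_\omega v(f_\omega).
\]
Let $\tau_\pi$ put mass $\nu\cdot s$ on $\nu^s$ for each $s\in\pi$. Writing $\tau(\varphi)$ for $\int\varphi\,d\tau$, we have $W(A,\pi)=\tau_\pi(\varphi_A)$.

A Borel probability $\tau$ on $\Delta$ is a \emph{spread} of $\tau_\sigma$ if $\tau(g)\ge\tau_\sigma(g)$ for all continuous convex $g$. Spreads are the distributions of posteriors of experiments, with arbitrary signal spaces, that are more informative than $\sigma$.

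\begin{definition}\label{def2}
An \textbf{extended representation} of $\succsim$ is a utility function for $\succsim$ of the form $V(A,\sigma)=\inf_{\tau\in\Lambda(\sigma)}\tau(\varphi_A)$, where each $\Lambda(\sigma)$ is a nonempty set of spreads of $\tau_\sigma$ and $\Lambda(o)=\{\tau_o\}$.
\end{definition}

By Jensen's inequality, $\tau_\pi$ is a spread of $\tau_\sigma$ whenever $\pi\trianglerighteq\sigma$. Hence Definition~\ref{def1} is a special case of Definition~\ref{def2}.

We say that \emph{tastes are independent} if $v\ne au+b$ for all $a,b\in\R$. Equivalently, the receiver is indifferent between some two lotteries that the sender ranks strictly. When $|X|\ge3$, this holds for almost all pairs $(u,v)$.

\section{Examples}

\subsection{Fact-checking}\label{exfact}

There are two states, equally likely for both players. The outcomes are a good purchase $x$, a bad purchase $y$, and no purchase $z$. Their utilities are $1,-2,0$ for the receiver and $1,1,0$ for the sender. Buying is the act $f=(x,y)$. The sender believes that any disclosure triggers a conclusive check with an unknown probability of at most $1/2$:
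\[
\cL(\sigma)=\{(1-q)\sigma\cup q\sigma^{full}:0\le q\le 1/2\}\qquad(\sigma\ne o).
\]
Let $\sigma$ have columns $(1,1/4)$ and $(0,3/4)$, and let $B=\{f,z\}$. Then $W(B,\sigma)=5/8$ and $W(B,\sigma^{full})=1/2$, so $V(B,\sigma)=9/16$.

The menu $A=\{f,x\}$, in contrast, gives the sender $1$ whatever the receiver learns. Thus $V(A,\sigma)=W(A,\sigma^{full})$, although she rules out a certain check. A leak that happens to reproduce the value of one menu need not be a leak that the sender fears.

\subsection{A leak of random strength}\label{exrandom}

Fix $\sigma_0\ne o$ with a strictly positive column $s$, and let $e_\omega$ denote the unit vectors of $\R^\Omega$. For $t\in(0,1)$, let $\pi_t$ split $s$ into the columns $ts_1e_1$ and $s-ts_1e_1$. Thus, after $s$, state $1$ is detected with probability $t$. The sender believes that $t$ is drawn uniformly from an unknown interval and is observed by the receiver:
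\[
\Lambda(\sigma_0)=\Big\{\frac1{b-a}\int_a^b\tau_{\pi_t}\,dt: 0\le a<b\le1\Big\}.
\]
For every other $\sigma$, let $\Lambda(\sigma)=\{\tau_\sigma\}$. This is an extended representation. Proposition~\ref{propcount} shows that it falls outside Definition~\ref{def1} when tastes are independent.

\section{Axiomatic characterization}

\subsection{Sender's preference}

The first four axioms are KY's. Each axiom applies to all menus, lotteries, and information structures that appear in it.

\begin{axiom}\textbf{Basic rationality.}
$\succsim$ is complete and transitive. The set of $\alpha\in[0,1]$ with $(\alpha A+(1-\alpha)B,\sigma)\succsim(D,\sigma)$ is closed, and so is the set with the reverse ranking.
\end{axiom}

\begin{axiom}\textbf{SEU with no information.}
On pairs $(f,o)$, the preference satisfies the axioms of \citet{AA}: weak order, non-triviality, mixture continuity, independence, and monotonicity (in both its weak and its strict form).
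\end{axiom}

By the Anscombe--Aumann theorem, Axiom 2 holds exactly when these pairs are ranked by $\sum_\omega v(f_\omega)\nu_\omega$ for a non-constant mixture-linear $v$ and a full-support $\nu$. The prior is unique, and $v$ is unique up to a positive affine transformation.

\begin{axiom}\textbf{Lottery invariance.}
$(l,\sigma)\sim(l,o)$.
\end{axiom}

\begin{axiom}\textbf{Sender pessimism.}
$(f,o)\succsim(c^\sigma(A),o)$ for every $f\in c^\sigma(A)$, with indifference for some such $f$.
\end{axiom}

The next axiom corresponds to the condition $\cL(o)=\{o\}$. A silent sender cares only about the acts that an uninformed receiver would choose.

\begin{axiom}\textbf{No leakage from silence.}
$(A,o)\sim(c^o(A),o)$.
\end{axiom}

Write $A\succsim_\pi B$ if $(c^\pi(A),o)\succsim(c^\pi(B),o)$. This is how the sender would rank the menus if she knew that the receiver's information is exactly $\pi$.

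\begin{axiom}\textbf{Leak dominance.}
If $A\succsim_\pi B$ for every leak $\pi$ of $\sigma$, then $(A,\sigma)\succsim(B,\sigma)$.
\end{axiom}

Mixing a menu with a lottery lowers the stakes without changing which leaks are harmful. Mixing two menus may help, since a leak that is bad for one need not be bad for the other. This motivates the next two axioms.

\begin{axiom}\textbf{Lottery independence.}
If $(A,\sigma)\succsim(B,\sigma)$ and $\alpha\in(0,1)$, then $(\alpha A+(1-\alpha)l,\sigma)\succsim(\alpha B+(1-\alpha)l,\sigma)$.
\end{axiom}

\begin{axiom}\textbf{Hedging.}
If $(A,\sigma)\sim(B,\sigma)$, then $(\frac12A+\frac12B,\sigma)\succsim(A,\sigma)$.
\end{axiom}

Suppose the sender rejects $(A,\sigma)$ in favor of a lottery $l$. Under Axioms 1--8, she also rejects each dilution $\alpha A+(1-\alpha)l$, and hence each menu that is no better than such a dilution under every leak. The last axiom says that a finite list of leaks suffices for this inference.

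\begin{axiom}\textbf{Finite concern.}
If $(l,o)\succ(A,\sigma)$, there is a nonempty finite set $\Pi$ of leaks of $\sigma$ such that, for all $B\in\mathcal A$ and $\alpha\in(0,1]$,
\[
\alpha A+(1-\alpha)l\succsim_\pi B\ \text{ for all }\pi\in\Pi\quad\Longrightarrow\quad(l,o)\succsim(B,\sigma).
\]
\end{axiom}

The list may depend on $A$, $\sigma$, and $l$, and the sender need not consider its members possible. In particular, the axiom does not make $\cL(\sigma)$ finite.

\begin{theorem}\label{thm1}
$\succsim$ satisfies Axioms 1--8 and \textit{finite concern} if and only if it has a robust Bayesian persuasion representation. For $\sigma\ne o$, one may take
\begin{equation}\label{eqL}
\cL(\sigma)=\{\pi\trianglerighteq\sigma:(c^\pi(B),o)\succsim(B,\sigma)\text{ for all }B\in\mathcal A\}.
\end{equation}
\end{theorem}

All proofs are in the Appendix. The set in \eqref{eqL} is the maximal leakage set that KY use for uniqueness and comparative statics.

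\subsection{Leaks with infinitely many signals}

For the extended representation, finite concern can be replaced by a continuity axiom that does not mention leaks. Sets of acts converge in the Hausdorff metric.

\begin{axiom}\textbf{Choice continuity.}
If $c^s(A_k)\to c^s(A)$ for every signal $s$, and $(A_k,\sigma)\succsim(B,\sigma)$ for all $k$, then $(A,\sigma)\succsim(B,\sigma)$.
\end{axiom}

\begin{theorem}\label{thm2}
Let $\succsim$ satisfy Axiom 2, with parameters $(v,\nu)$. Suppose that $\mu=\nu$ or that tastes are independent. Then $\succsim$ satisfies Axioms 1--8 and \textit{choice continuity} if and only if it has an extended representation.
\end{theorem}

The difficulty comes from the receiver's ties. Axioms 1--8 give a worst case over finitely additive measures on $\Delta$. Such a measure can put mass arbitrarily close to a hyperplane on which the receiver is indifferent, yet off that hyperplane. No experiment does this. Choice continuity lets us remove such mass near any one hyperplane, and a category argument extends this to countably many. Menus, however, generate uncountably many hyperplanes. We handle all of them by induction on the dimension of a subspace, at each step averaging measures whose bad subspaces are different.

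\begin{remark}\label{remsharp}
The hypothesis of Theorem~\ref{thm2} cannot be dropped. The Appendix gives a preference with $v=-u$ and $\mu\ne\nu$ that satisfies Axioms 1--8 and choice continuity but has no extended representation. Theorem~\ref{thm1} needs no such hypothesis.
\end{remark}

\subsection{Menu-independent leakage}

KY's Theorem 1 combines Axioms 1--4 with two others. \emph{Betweenness} ranks $(A,\sigma)$ weakly between $(c^\pi(A),o)$ and $(c^{\pi'}(A),o)$ for some leaks $\pi,\pi'$ of $\sigma$. For the second, call a menu \emph{essential} if it has at least two acts, not all constant. \emph{Menu-independent leakage} requires, for essential $A,B$ and $\pi\trianglerighteq\sigma$, that
\[
(A,\sigma)\sim(c^\pi(A),o)\quad\Longrightarrow\quad(c^\pi(B),o)\succsim(B,\sigma).
\]
The sender of Section~\ref{exfact} violates this with $\pi=\sigma^{full}$. The next result shows how general the violation is.

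\begin{proposition}\label{propcollapse}
Let $\succsim$ have a robust Bayesian persuasion representation $V$. It satisfies \textit{menu-independent leakage} if and only if $v$ is a positive affine transformation of $u$, $\nu=\mu$, and $V(A,\sigma)=W(A,\sigma)$ for all $(A,\sigma)$.
\end{proposition}

For each receiver, therefore, exactly one preference in the model satisfies KY's axiom. Theorem~\ref{thm1} covers every preference in the model.

\begin{remark}\label{remsilence}
Axiom 5 is necessary for Definition~\ref{def1}, but an example in the Appendix shows that KY's six axioms do not imply it. It must therefore be added to the hypotheses of their Theorem 1 as well in order to obtain $\cL(o)=\{o\}$.
\end{remark}

\section{Discussion}

\subsection{Finite and countable data}

Axioms 1--8 already contain all that the model implies for finitely many strict comparisons.

\begin{proposition}\label{propfinite}
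If $\succsim$ satisfies Axioms 1--8, then any finite list of its strict comparisons is reproduced by a robust Bayesian persuasion representation in which every $\cL(\sigma)$ is finite.
\end{proposition}

One might hope to close the remaining gap to Definition~\ref{def1} with an axiom about sequences, as in Theorem~\ref{thm2}. This is impossible.

\begin{proposition}\label{propcount}
Suppose that tastes are independent. The preference of Section~\ref{exrandom} has no robust Bayesian persuasion representation. On every countable subset of $\mathcal A\times\mathcal E$, however, it coincides with a preference that has one.
\end{proposition}

Any exact axiomatization of Definition~\ref{def1} must exclude this preference, and no countable set of its comparisons gives a reason to do so. Hence any such axiomatization contains a condition which, like finite concern, can fail without a countable witness.

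\subsection{Alternative representations}

KY also give sufficient conditions for a sender who fears garbling and for one who fears only fact-checking. Our argument characterizes these models exactly, maintaining $\cL(o)=\{o\}$.

\begin{corollary}\label{cor}
For each $\sigma$, let $\mathcal K(\sigma)\subseteq\mathcal E$ contain $\sigma$ and be closed under mixtures up to Blackwell equivalence. Theorem~\ref{thm1} remains true if the leaks of $\sigma$ are replaced by the elements of $\mathcal K(\sigma)$ in Definition~\ref{def1}, Axioms 6 and 9, and \eqref{eqL}.
\end{corollary}

The two applications are $\mathcal K(\sigma)=\{\pi:\sigma\trianglerighteq\pi\}$ and $\mathcal K(\sigma)=\{(1-q)\sigma\cup q\sigma^{full}:q\in[0,1]\}$.

\section*{Appendix}

\subsection*{Preliminaries}

We normalize the range of $v$ to $[-1,1]$, extend $u$ and $v$ linearly to $\R^X$, and fix a full-support lottery $l_0$ with $v(l_0)=0$. All extended representations of a given preference then have the same $(v,\nu)$. They also have the same $V$, because $V(A,\sigma)=v(l)$ whenever $(A,\sigma)\sim(l,o)$.

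Since both players' objectives are linear,
\begin{equation}\label{eqlin}
\begin{split}
c^s(\alpha A+(1-\alpha)B)&=\alpha c^s(A)+(1-\alpha)c^s(B),\\
\varphi_{\alpha A+(1-\alpha)B}&=\alpha\varphi_A+(1-\alpha)\varphi_B .
\end{split}
\end{equation}
Also $\tau_{\alpha\pi\cup(1-\alpha)\pi'}=\alpha\tau_\pi+(1-\alpha)\tau_{\pi'}$, so $\{\tau_\pi:\pi\trianglerighteq\sigma\}$ is convex.

Given $a_1,\dots,a_q\in\R^\Omega$, the \emph{sign vector} of $p\in\Delta$ is $\xi(p)=(\operatorname{sgn}(a_i\cdot p))_i\in\{-1,0,1\}^q$. A \emph{cell} is a nonempty level set of $\xi$. A subset of $\Delta$ is \emph{polyhedral} if it is a union of cells for some such list. If the list contains both players' payoff differences between all acts in $A$, then $\varphi_A$ agrees with a linear function on each cell.

\begin{lemma}\label{lempool}
For each spread $\tau$ of $\tau_\sigma$ and all menus $A,B$, there is a leak $\pi$ of $\sigma$ with $W(A,\pi)=\tau(\varphi_A)$ and $W(B,\pi)=\tau(\varphi_B)$.
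\end{lemma}

\begin{proof}
By the dilation theorem for the convex order \citep{S}, we can write $\tau=\sum_{s\in\sigma}(\nu\cdot s)\tau^s$, where $\tau^s$ is a probability with mean $\nu^s$. Partition $\Delta$ into cells on which $\varphi_A$ and $\varphi_B$ are linear. For each $s\in\sigma$ and each cell $Q$ with $\tau^s(Q)>0$, put
\[
s^Q_\omega=\frac{\nu\cdot s}{\nu_\omega}\int_Qp_\omega\,d\tau^s(p).
\]
Then $\sum_Qs^Q=s$, so these columns form a leak $\pi$ of $\sigma$. The signal $s^Q$ has probability $(\nu\cdot s)\tau^s(Q)$, and its posterior is the mean of $\tau^s$ conditional on $Q$. This mean lies in $Q$, because $Q$ is defined by linear equalities and strict inequalities. Linearity on cells gives the claim.
\end{proof}

\begin{lemma}\label{lemnec}
An extended representation satisfies $V(c^\pi(A),o)=W(A,\pi)$, Axioms 1--8, and choice continuity. A robust Bayesian persuasion representation also satisfies finite concern.
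\end{lemma}

\begin{proof}
All acts in $c^\pi(A)$ give the receiver the same ex ante utility. Hence $c^o(c^\pi(A))=c^\pi(A)$, and $V(c^\pi(A),o)=W(A,\pi)$. This gives Axioms 4 and 5, and Axioms 2 and 3 are immediate. By \eqref{eqlin}, the map $\alpha\mapsto V(\alpha A+(1-\alpha)B,\sigma)$ is an infimum of affine functions with slopes in $[-2,2]$. It is therefore continuous and concave, and it is affine when $B$ is a lottery. This gives Axioms 1, 7, and 8. Axiom 6 is immediate under Definition~\ref{def1}, and follows from Lemma~\ref{lempool} under Definition~\ref{def2}.

Under the premise of choice continuity, $\varphi_{A_k}\to\varphi_A$ pointwise. By bounded convergence, $\tau(\varphi_A)=\lim_k\tau(\varphi_{A_k})\ge V(B,\sigma)$ for every $\tau\in\Lambda(\sigma)$. Hence $V(A,\sigma)\ge V(B,\sigma)$.

For finite concern, let $V(A,\sigma)<v(l)$. Choose $\pi\in\cL(\sigma)$ with $W(A,\pi)<v(l)$, and put $\Pi=\{\pi\}$. If $\alpha A+(1-\alpha)l\succsim_\pi B$, then $V(B,\sigma)\le W(B,\pi)\le\alpha W(A,\pi)+(1-\alpha)v(l)<v(l)$.
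\end{proof}

\subsection*{Proof of Theorem~\ref{thm1}}

Necessity is contained in Lemma~\ref{lemnec}. For sufficiency we use three lemmas, of which the first two require only Axioms 1--8.

\begin{lemma}\label{lemV}
$\succsim$ has a utility function $V$ such that $V(l,\sigma)=v(l)$, $V(c^\pi(A),o)=W(A,\pi)$, $V(A,o)=W(A,o)$, and
\[
V(\alpha A+(1-\alpha)l,\sigma)=\alpha V(A,\sigma)+(1-\alpha)v(l).
\]
\end{lemma}

\begin{proof}
Take $(v,\nu)$ from Axiom 2. By Axiom 4, $(c^\pi(A),o)$ is indifferent to $(f,o)$ for a worst act $f\in c^\pi(A)$, whose expected utility is $W(A,\pi)$. Thus $A\succsim_\pi B$ if and only if $W(A,\pi)\ge W(B,\pi)$.

Let $\overline l$ and $\underline l$ be a best and a worst lottery. Axiom 6 gives $(\overline l,\sigma)\succsim(A,\sigma)\succsim(\underline l,\sigma)$. By Axiom 1 and the connectedness of $[0,1]$, some mixture $l'$ of these two lotteries satisfies $(A,\sigma)\sim(l',\sigma)$. Put $V(A,\sigma)=v(l')$. By Axioms 1--3, $V$ is well defined and represents $\succsim$, and the first two identities follow. Axiom 5 gives the third. Applying Axiom 7 in both directions to $(A,\sigma)\sim(l',\sigma)$ gives the last.
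\end{proof}

Let $C=\{t\varphi_A:t>0,\ A\in\mathcal A\}$. By \eqref{eqlin}, $C$ is a convex cone of bounded Borel functions, and it contains the constants. Fix $\sigma$, and define $I:C\to\R$ by $I(t\varphi_A)=tV(A,\sigma)$.

\begin{lemma}\label{lemI}
$I$ is well defined. For $\varphi,\psi\in C$:
\begin{enumerate}
\item[(a)] if $\tau_\pi(\varphi)\ge\tau_\pi(\psi)$ for all $\pi\trianglerighteq\sigma$, then $I(\varphi)\ge I(\psi)$;
\item[(b)] $I(t\varphi+r)=tI(\varphi)+r$ for all $t\ge0$ and $r\in\R$;
\item[(c)] $I(\varphi+\psi)\ge I(\varphi)+I(\psi)$;
\item[(d)] $|I(\varphi)-I(\psi)|\le\sup_\Delta|\varphi-\psi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t>0$, $r\in\R$, and $T>t+|r|$. Put $A'=\frac tTA+(1-\frac tT)l$, where $v(l)=r/(T-t)$. By \eqref{eqlin} and Lemma~\ref{lemV},
\begin{equation}\label{eqscale}
T\varphi_{A'}=t\varphi_A+r,\qquad TV(A',\sigma)=tV(A,\sigma)+r.
\end{equation}
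Suppose that $tW(A,\pi)\ge t'W(B,\pi)$ for all leaks $\pi$. Apply \eqref{eqscale} to both menus, with $r=0$ and a common $T$. Axiom 6 then gives $tV(A,\sigma)\ge t'V(B,\sigma)$. Hence $I$ is well defined and satisfies (a).

Part (b) follows from \eqref{eqscale} when $t>0$, and from $V(l,\sigma)=v(l)$ when $t=0$. For (c), subtract constants so that $I(\varphi)=I(\psi)=0$, and rescale so that $\varphi=\varphi_A$ and $\psi=\varphi_B$. Axiom 8 gives $I(\frac12\varphi+\frac12\psi)\ge0$. Part (d) follows from (a) and (b).
\end{proof}

\begin{lemma}\label{lemsupport}
Assume finite concern as well. If $\varphi\in C$ and $r>I(\varphi)$, there is a leak $\rho$ of $\sigma$ such that $\tau_\rho(\varphi)\le r$ and $\tau_\rho(\psi)\ge I(\psi)$ for all $\psi\in C$.
\end{lemma}

\begin{proof}
After rescaling, $\varphi=\varphi_A$ and $r=v(l)\in(-1,1)$. Then $(l,o)\succ(A,\sigma)$, and finite concern provides a set $\Pi$. We first show that, for every $\psi\in C$,
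\begin{equation}\label{eqfinite}
\tau_\pi(\psi)\le\tau_\pi(\varphi)\text{ for all }\pi\in\Pi\quad\Longrightarrow\quad I(\psi)\le r.
\end{equation}
Write $\psi=t\varphi_D$. For small $\alpha>0$ we have $\alpha t<1$, and there is a lottery $l'$ with $v(l')=(1-\alpha)r/(1-\alpha t)$. The menu $B=\alpha tD+(1-\alpha t)l'$ has $\varphi_B=\alpha\psi+(1-\alpha)r$. The premise of \eqref{eqfinite} thus says that $\alpha A+(1-\alpha)l\succsim_\pi B$ for all $\pi\in\Pi$. Finite concern gives $\alpha I(\psi)+(1-\alpha)r\le r$, which proves \eqref{eqfinite}.

Let $Y$ be the set of $y\in\R^\Pi$ such that $y\ge(\tau_\pi(\psi))_{\pi\in\Pi}$ for some $\psi\in C$ with $I(\psi)\ge0$. By Lemma~\ref{lemI}, $Y$ is a convex cone containing $\R^\Pi_+$. The vector $y^*=(\tau_\pi(\varphi)-r)_{\pi\in\Pi}$ is not interior to $Y$. Otherwise there would be $\eps>0$ and $\psi$ with $I(\psi)\ge0$ and $\tau_\pi(\psi+r+\eps)\le\tau_\pi(\varphi)$ on $\Pi$, contrary to \eqref{eqfinite}.

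By separation, some $\lambda\ne0$ satisfies $\lambda\cdot y^*\le0\le\lambda\cdot y$ for all $y\in Y$. Then $\lambda\ge0$, and we normalize it to a probability vector. Let $\rho$ be the mixture of the leaks in $\Pi$ with weights $\lambda$. The first inequality gives $\tau_\rho(\varphi)\le r$. The second, applied to $y=(\tau_\pi(\psi)-I(\psi))_{\pi\in\Pi}$, gives $\tau_\rho(\psi)\ge I(\psi)$.
\end{proof}

By Lemma~\ref{lemV}, the set \eqref{eqL} consists of the leaks $\rho$ with $W(B,\rho)\ge V(B,\sigma)$ for all $B$. By Lemma~\ref{lemsupport}, it is nonempty, and the infimum of $W(A,\cdot)$ over it equals $V(A,\sigma)$. Since $V(A,o)=W(A,o)$, we may set $\cL(o)=\{o\}$. \qed

\subsection*{Proof of Theorem~\ref{thm2}}

Necessity is contained in Lemma~\ref{lemnec}. For sufficiency, put $\Lambda(o)=\{\tau_o\}$, fix $\sigma\neq o$, and take $I$ from Lemma~\ref{lemI}.

The finitely additive probabilities on the Borel sets of $\Delta$ form a compact set in the topology of pointwise convergence on bounded Borel functions. Let $M$ be the compact convex subset defined by
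\[
m(\psi)\ge I(\psi)\ \text{ for all }\psi\in C,\qquad m(g)\ge\tau_\sigma(g)\ \text{ for all continuous convex }g.
\]

\begin{lemma}\label{lemM}
Under Axioms 1--8, the following hold for every $\varphi\in C$.
\begin{enumerate}
\item[(i)] For all $\psi_1,\dots,\psi_q\in C$ and $\eps>0$, some leak $\pi$ of $\sigma$ satisfies $\tau_\pi(\varphi)<I(\varphi)+\eps$ and $\tau_\pi(\psi_i)>I(\psi_i)-\eps$ for all $i$.
\item[(ii)] $I(\varphi)=\min_{m\in M}m(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract constants so that $I(\varphi)=I(\psi_i)=0$. If (i) fails, the convex set of vectors $(\tau_\pi(\varphi),-\tau_\pi(\psi_1),\dots,-\tau_\pi(\psi_q))$ misses $(-\infty,\eps)^{q+1}$. Separation gives a probability vector $\lambda$ with $\tau_\pi(\lambda_0\varphi)\ge\tau_\pi(\sum_{i\ge1}\lambda_i\psi_i+\eps)$ for all leaks $\pi$. Lemma~\ref{lemI}(a)--(c) then gives $0\ge\eps$, a contradiction.

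For (ii), consider the closed conditions $m(\varphi)\le I(\varphi)+\eps$, $m(\psi)\ge I(\psi)-\eps$, and $m(g)\ge\tau_\sigma(g)$, for all $\eps>0$, all $\psi\in C$, and all continuous convex $g$. By (i), any finitely many of them hold at some $\tau_\pi$. By compactness, all of them hold at some $m$. This $m$ belongs to $M$ and has $m(\varphi)=I(\varphi)$.
\end{proof}

For $m\in M$, the Riesz representation theorem gives a countably additive Borel probability $\hat m$ that agrees with $m$ on continuous functions. It is a spread of $\tau_\sigma$. Call $m$ \emph{faithful} if $\hat m$ also agrees with $m$ on $C$. It suffices to show that
\begin{equation}\label{eqgoal}
I(\varphi)=\inf\{m(\varphi):m\in M\text{ is faithful}\}\qquad\text{for all }\varphi\in C,
\end{equation}
for then we can take $\Lambda(\sigma)=\{\hat m:m\in M\text{ is faithful}\}$.

If $\mu=\nu$ and $v=au+b$, then $\varphi_A(p)=a\max_{f\in A}\sum_\omega p_\omega u(f_\omega)+b$ is continuous. Every $m\in M$ is then faithful, and Lemma~\ref{lemM} gives \eqref{eqgoal}. From now on we therefore assume that tastes are independent.

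In this case there are $z^u,z^v\in\R^X$, each with coordinate sum zero, such that $u(z^u)=v(z^v)=1$ and $v(z^u)=u(z^v)=0$. Fix $\beta>0$ such that $l_1=l_0+\beta z^v$ is a full-support lottery, and let $Z_0=\{l_0,l_1\}$. Then $c_p(Z_0)=Z_0$ for all $p$, and $\varphi_{Z_0}=0$. The next lemma uses no axioms.

\begin{lemma}\label{lemind}
Let $U\subseteq\Delta$ be polyhedral and relatively open, and let $\eps>0$. There is a menu $Z$ such that $\varphi_Z=\beta\one_U$ and $c_p(Z)$ is within Hausdorff distance $\eps$ of $Z_0$ for all $p\notin U$. In particular, $\one_U\in C$.
\end{lemma}

\begin{proof}
Let $U$ be a union of cells for $a_1,\dots,a_q$. For a sign vector $\zeta$ and $j\in\{0,1\}$, put
\[
f^{\zeta,j}_\omega=l_j+\theta\,\frac{\nu_\omega}{\mu_\omega}\Big(\sum_i\zeta_ia_{i\omega}\Big)z^u .
\]
For small $\theta>0$, each $f^{\zeta,j}$ is an act within distance $\eps$ of $l_j$. It gives the sender $j\beta$ in every state. Define the finite set
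\[
Z=\{f^{\xi(p'),1}:p'\in\Delta\}\cup\{f^{\xi(p'),0}:p'\in\Delta\setminus U\}.
\]
At $p$, the receiver ranks the acts $f^{\zeta,j}$ by $\sum_i\zeta_i(a_i\cdot p)$. Hence an act $f^{\zeta,j}\in Z$ is optimal if and only if $\zeta_i=\xi_i(p)$ whenever $a_i\cdot p\ne0$.

If $p\notin U$, then $f^{\xi(p),0}$ and $f^{\xi(p),1}$ both belong to $c_p(Z)$. This gives $\varphi_Z(p)=0$ and the distance bound. Now let $p\in U$, and suppose that $f^{\xi(p'),0}$ is optimal at $p$ for some $p'\notin U$. By the criterion above, every point $p+t(p'-p)$ with $t\in(0,1]$ has sign vector $\xi(p')$, and so lies outside $U$. This contradicts the openness of $U$. Hence $\varphi_Z(p)=\beta$.
\end{proof}

\begin{lemma}\label{lemcont}
Let $U_k$ be relatively open polyhedral sets that decrease to $\emptyset$. Then $\limsup_kI(\psi+\lambda\one_{U_k})\le I(\psi)$ for all $\psi\in C$ and $\lambda\ge0$.
\end{lemma}

\begin{proof}
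For $k\ge1$, take $Z_k$ from Lemma~\ref{lemind} with $U=U_k$ and $\eps=1/k$. Each $p$ eventually lies outside $U_k$, so $c^s(Z_k)\to c^s(Z_0)$ for every $s$. Write $\psi=t\varphi_A$ and $T=t+\lambda/\beta$. For $k\ge0$, let $A_k=\frac tTA+(1-\frac tT)Z_k$. By \eqref{eqlin}, $T\varphi_{A_0}=\psi$, $T\varphi_{A_k}=\psi+\lambda\one_{U_k}$ for $k\ge1$, and $c^s(A_k)\to c^s(A_0)$ for every $s$. If the claim failed, some lottery $l$ would satisfy $V(A_k,\sigma)\ge v(l)>V(A_0,\sigma)$ along a subsequence. This contradicts choice continuity.
\end{proof}

For a linear subspace $H\subseteq\R^\Omega$, let $d(p,H)$ be the distance from $p$ to $H$ in the maximum norm. Define
\[
N(H,\eta)=\{p\in\Delta:0<d(p,H)<\eta\},\qquad\delta_H(m)=\lim_{\eta\downarrow0}m(N(H,\eta)).
\]
We have $d(p,H)=\max\{a\cdot p:a\perp H,\ \|a\|_1\le1\}$, a maximum of finitely many linear functions. Constants are also linear on $\Delta$. Hence $N(H,\eta)$ is polyhedral and relatively open. It decreases to $\emptyset$ as $\eta\downarrow0$. The function $\delta_H$ is affine in $m$ and takes values in $[0,1]$.

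For subspaces $H$ and $H'$, both $d(\cdot,H\cap H')$ and $\max\{d(\cdot,H),d(\cdot,H')\}$ are norms on $\R^\Omega/(H\cap H')$. They are therefore equivalent. So there is $\kappa>0$, depending only on $H$ and $H'$, such that
\begin{equation}\label{eqint}
N(H',\eta)\cap\big(H\cup N(H,\eta)\big)\subseteq N(H\cap H',\kappa\eta)\qquad\text{for all }\eta>0.
\end{equation}

\begin{lemma}\label{lemfaith}
If $m\in M$ and $\delta_H(m)=0$ for every subspace $H$, then $m$ is faithful.
\end{lemma}

\begin{proof}
Let $\varphi\in C$ be linear on the cells of the nonzero vectors $a_1,\dots,a_q$, and let $H_i=a_i^\perp$. The indicator of a cell is a polynomial in the functions $\one\{\pm a_i\cdot p>0\}$. Thus $\varphi$ is a polynomial in these functions and the coordinates of $p$. In this polynomial, replace each $\one\{\pm a_i\cdot p>0\}$ by the continuous function $\one\{\pm a_i\cdot p>0\}\min\{1,d(p,H_i)/\eta\}$.

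The result is a continuous function $g_\eta$, bounded uniformly in $\eta$, which equals $\varphi$ outside $N_\eta=\bigcup_iN(H_i,\eta)$. As $\eta\downarrow0$, we have $m(N_\eta)\to0$ by hypothesis and $\hat m(N_\eta)\to0$ by countable additivity. Therefore $m(\varphi)=\lim m(g_\eta)=\lim\hat m(g_\eta)=\hat m(\varphi)$.
\end{proof}

It remains to find enough $m$ with this property. Call a set \emph{basic} if it is nonempty and has the form
\begin{equation}\label{eqbasic}
O=\{m\in M:m(\varphi_i)<r_i\text{ for }i=1,\dots,q\},\qquad\varphi_i\in C,\ r_i\in\R.
\end{equation}
Basic sets are convex. Call $G\subseteq M$ \emph{large} if, for every basic $O$, the set $O\cap G$ contains a basic set. Call a subset of $M$ \emph{generic} if it contains a countable intersection of large sets. Countable intersections of generic sets are generic.

\begin{lemma}\label{lembaire}
Every generic set meets every basic set.
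\end{lemma}

\begin{proof}
Let $O_0$ be basic and let $G_1,G_2,\dots$ be large. Given a basic $O_{j-1}$, choose a basic subset of $O_{j-1}\cap G_j$. Lower each of its thresholds $r_i$ slightly, so that the resulting set $O_j$ is still nonempty. Let $F_j$ be defined by the same inequalities as $O_j$, made weak. Then $F_j$ is compact and $O_j\subseteq F_j\subseteq O_{j-1}\cap G_j$. The sets $F_j$ are nested, so they have a common point. It lies in $O_0\cap\bigcap_jG_j$.
\end{proof}

\begin{lemma}\label{lemone}
For each subspace $H$, the set $\{m\in M:\delta_H(m)=0\}$ is generic.
\end{lemma}

\begin{proof}
It suffices to show that $\{\delta_H<\eps\}$ is large for each $\eps>0$. Let $O$ be as in \eqref{eqbasic}, and let $U_k=N(H,1/k)$. The set $\{m\in O:m(U_k)<\eps\}$ is contained in $\{\delta_H<\eps\}$. By Lemma~\ref{lemind}, it is basic unless it is empty. Suppose that it is empty for every $k$.

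Then the convex set of vectors $(m(U_k)-\eps,m(\varphi_1)-r_1,\dots,m(\varphi_q)-r_q)$, $m\in M$, misses the open negative orthant. By separation, there is a probability vector $\lambda^k$ such that the function
\[
\chi_k=\lambda^k_0(\one_{U_k}-\eps)+\sum_{i\ge1}\lambda^k_i(\varphi_i-r_i)\in C
\]
satisfies $m(\chi_k)\ge0$ for all $m\in M$. Lemma~\ref{lemM}(ii) gives $I(\chi_k)\ge0$.

Pass to a subsequence along which $\lambda^k\to\lambda$, and put $\psi=-\lambda_0\eps+\sum_{i\ge1}\lambda_i(\varphi_i-r_i)$. Then $\chi_k-(\psi+\lambda_0\one_{U_k})\to0$ uniformly. Lemmas~\ref{lemI}(d) and \ref{lemcont} give $I(\psi)\ge0$. But any $m\in O$ satisfies $I(\psi)\le m(\psi)<0$, a contradiction.
\end{proof}

\begin{lemma}\label{lemall}
For $k=0,\dots,n$, the set $M_k=\{m\in M:\delta_H(m)=0\text{ whenever }\dim H\le k\}$ is generic.
\end{lemma}

\begin{proof}
Since $N(\{0\},\eta)$ is empty for $\eta\le1/n$, we have $M_0=M$. Let $k\ge1$, and suppose that $M_{k-1}$ is generic. Let $\mathcal H$ be the set of $k$-dimensional subspaces.

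\emph{Step 1: each $m\in M_{k-1}$ has countably many bad subspaces.} Distinct members of $\mathcal H$ intersect in dimension less than $k$. For distinct $H_1,\dots,H_q\in\mathcal H$, \eqref{eqint} therefore shows that the $m$-mass of each pairwise intersection of the sets $N(H_i,\eta)$ tends to zero with $\eta$. Hence $\sum_i\delta_{H_i}(m)\le1$. It follows that $\mathcal H(m)=\{H\in\mathcal H:\delta_H(m)>0\}$ is countable.

\emph{Step 2: averaging.} Fix a basic set $O$ and an integer $R\ge1$. Choose successively $m_1,\dots,m_R\in O\cap M_{k-1}$ such that $\delta_H(m_j)=0$ for all $H\in\bigcup_{i<j}\mathcal H(m_i)$. This is possible by Step 1 and Lemmas~\ref{lembaire} and \ref{lemone}. The sets $\mathcal H(m_j)$ are disjoint. Hence the average $\bar m=\frac1R\sum_jm_j$, which lies in $O$, satisfies $\delta_H(\bar m)\le1/R$ for all $H\in\mathcal H$.

\emph{Step 3: finitely many inequalities preserve this bound up to a factor of two.} For each $H\in\mathcal H$, choose $\eta_H>0$ with $\bar m(N(H,\eta_H))<2/R$. Identify subspaces with their orthogonal projections. Then $\mathcal H$ is compact, and $d(p,H)$ is continuous in $H$, uniformly in $p\in\Delta$. So there are $H_1,\dots,H_q\in\mathcal H$ such that every $H'\in\mathcal H$ satisfies
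\begin{equation}\label{eqcover}
\sup_{p\in\Delta}|d(p,H')-d(p,H_i)|<\eta_{H_i}/2\qquad\text{for some }i.
\end{equation}
The set $O'=\{m\in O:m(N(H_i,\eta_{H_i}))<2/R\text{ for all }i\}$ contains $\bar m$, so it is basic by Lemma~\ref{lemind}.

Let $m\in O'\cap M_{k-1}$ and $H'\in\mathcal H$, and take $i$ as in \eqref{eqcover}. If $H'=H_i$, then $\delta_{H'}(m)\le2/R$ directly. Otherwise, let $\eta<\eta_{H_i}/2$. By \eqref{eqcover}, each point of $N(H',\eta)$ lies in $N(H_i,\eta_{H_i})$ or in $H_i$. By \eqref{eqint},
\[
N(H',\eta)\subseteq N(H_i,\eta_{H_i})\cup N(H_i\cap H',\kappa\eta).
\]
Since $\dim(H_i\cap H')<k$, letting $\eta\downarrow0$ again gives $\delta_{H'}(m)\le2/R$.

The basic set $O$ was arbitrary. We have thus shown that
\[
G_R=(M\setminus M_{k-1})\cup\{m\in M:\delta_H(m)\le2/R\text{ for all }H\in\mathcal H\}
\]
is large. Since $M_k\supseteq M_{k-1}\cap\bigcap_RG_R$, the set $M_k$ is generic.
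\end{proof}

Let $\varphi\in C$ and $\eps>0$. By Lemma~\ref{lemM}(ii), the set $\{m\in M:m(\varphi)<I(\varphi)+\eps\}$ is basic. By Lemmas~\ref{lembaire} and \ref{lemall}, it contains an element of $M_n$, which is faithful by Lemma~\ref{lemfaith}. This proves \eqref{eqgoal} and the theorem. \qed

\subsection*{Proof of Proposition~\ref{propcollapse}}

Assume menu-independent leakage. Let $l$ be a lottery that maximizes $u$, and let $g$ be a non-constant act with $u(g_\omega)<u(l)$ in every state. The menu $A=\{l,g\}$ is essential, and $c^s(A)=\{l\}$ for all $s$. Hence $(A,\sigma)\sim(c^\pi(A),o)$ for all $\sigma$ and all $\pi\trianglerighteq\sigma$. The axiom and Lemma~\ref{lemnec} give
\begin{equation}\label{eqall}
W(B,\pi)\ge V(B,\sigma)\qquad\text{whenever }\pi\trianglerighteq\sigma
\end{equation}
for essential $B$. For all other menus $W(B,\cdot)$ is constant, so \eqref{eqall} holds for every $B$. Taking $\sigma=o$ gives $W(B,\pi)\ge W(B,o)$ for all $B$ and $\pi$.

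Take $z_1,z_2\in\R^X$ with coordinate sums zero, and $t\in[0,1)$, such that
\[
\mu_1u(z_1)+\mu_2u(z_2)<0<\mu_1u(z_1)+t\mu_2u(z_2).
\]
For small $\theta>0$, let $f_\omega=l_0+\theta z_\omega$ in states $1$ and $2$, and let $f_\omega=l_0$ elsewhere. Let $B=\{l_0,f\}$, and let $\pi$ have the columns $s=e_1+te_2$ and $(1,\dots,1)-s$. The receiver chooses $f$ after $s$. He chooses $l_0$ after the other signal and under $o$. Therefore
\begin{equation}\label{eqsign}
\nu_1v(z_1)+t\nu_2v(z_2)\ge0.
\end{equation}
Taking $t=0$ and $u(z_2)$ sufficiently negative shows that $u(z_1)>0$ implies $v(z_1)\ge0$. Since $u$ and $v$ are non-constant, $v$ is a positive affine transformation of $u$.

If $\nu\ne\mu$, label the states so that $\nu_1/\mu_1<\nu_2/\mu_2$, and choose $\mu_1u(z_1)=1$ and $\mu_2u(z_2)=-2$. Then \eqref{eqsign} gives $\nu_1/\mu_1\ge2t\nu_2/\mu_2$ for all $t\in[0,1/2)$, a contradiction. Hence $\nu=\mu$.

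With the same tastes and prior, every $\varphi_B$ is convex, so $W(B,\pi)\ge W(B,\sigma)$ whenever $\pi\trianglerighteq\sigma$. This gives $V\ge W$, and \eqref{eqall} with $\pi=\sigma$ gives $V\le W$. Conversely, if tastes and priors agree and $V=W$, the same convexity gives \eqref{eqall}. The conclusion of menu-independent leakage then always holds. \qed

\subsection*{Proof of Proposition~\ref{propfinite}}

Let $\mathcal D$ be the finite set of pairs in the list, and take $V$ from Lemma~\ref{lemV}. Choose $\eps>0$ below half of the smallest utility difference in a listed comparison. For each $(A,\sigma)\in\mathcal D$ with $\sigma\ne o$, Lemma~\ref{lemM}(i) gives a leak $\pi$ such that $W(A,\pi)<V(A,\sigma)+\eps$ and $W(B,\pi)>V(B,\sigma)-\eps$ for all $(B,\sigma)\in\mathcal D$. Let $\cL(\sigma)$ consist of these leaks. For $\sigma=o$ and for structures not appearing in $\mathcal D$, let $\cL(\sigma)=\{\sigma\}$. The resulting utility function is within $\eps$ of $V$ on $\mathcal D$, so it reproduces the list. \qed

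\subsection*{Proof of Proposition~\ref{propcount}}

The receiver's comparisons after the signal $s-ts_1e_1$ are affine in $t$, and his choices after $ts_1e_1$ do not depend on $t$. Hence $t\mapsto W(A,\pi_t)$ is continuous outside a finite set $T_A$. For every countable $T\supseteq T_A$,
\begin{equation}\label{eqess}
V(A,\sigma_0)=\inf_{t\in(0,1)\setminus T}W(A,\pi_t).
\end{equation}
Indeed, every average over an interval is at least the right side, and averages over intervals that shrink to a point $t\notin T$ converge to $W(A,\pi_t)$.

Given countably many pairs, let $T$ be the union of the sets $T_A$ over their menus. Put $\cL(\sigma_0)=\{\pi_t:t\notin T\}$, and put $\cL(\sigma)=\{\sigma\}$ otherwise. By \eqref{eqess}, the resulting utility function equals $V$ on all the given pairs.

Now suppose that some $\cL$ represents the whole preference, and take $\pi\in\cL(\sigma_0)$. The complement $U$ of the finite support of $\tau_\pi$ is polyhedral and relatively open. By Lemma~\ref{lemind}, some menu $Z$ has $\varphi_Z=\beta\one_U$. Thus $V(Z,\sigma_0)\le W(Z,\pi)=0$. On the other hand, the signals $s-ts_1e_1$ have distinct posteriors for distinct $t$, and each has probability at least $\nu_2s_2$. So $W(Z,\pi_t)\ge\beta\nu_2s_2>0$ for all but finitely many $t$. By \eqref{eqess}, $V(Z,\sigma_0)>0$, a contradiction. \qed

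\subsection*{Proof of Corollary~\ref{cor}}

Lemmas~\ref{lemV}--\ref{lemsupport}, and Lemma~\ref{lemnec} as applied to Definition~\ref{def1}, use only two facts about leaks: $o$ is a leak of $o$, and the measures $\tau_\pi$ of the leaks of $\sigma$ form a nonempty convex set. Blackwell equivalent structures have the same $\tau_\pi$, so both facts hold for $\mathcal K$. \qed

\subsection*{Examples for Remarks~\ref{remsharp} and \ref{remsilence}}

In both examples $n=2$, $\mu=(\frac12,\frac12)$, and $u$ has range $[-1,1]$.

\paragraph{Remark~\ref{remsharp}.}
Let $v=-u$ and $\nu=(\frac23,\frac13)$. Let $\sigma_0$ have two columns equal to $(\frac12,\frac12)$, so that every structure is a leak of $\sigma_0$. Let $\rho_t$ have the columns $(1-t,1)$ and $(t,0)$. Define $V(A,\sigma_0)=\lim_{t\downarrow0}W(A,\rho_t)$, and $V(A,\sigma)=W(A,\sigma)$ for $\sigma\ne\sigma_0$. The limit exists because $W(A,\rho_t)$ is piecewise affine in $t$ with finitely many pieces. Each $V(\cdot,\sigma)$ is mixture-linear, equals $v$ on lotteries, and respects leak dominance, and $V(\cdot,o)=W(\cdot,o)$. So Axioms 1--8 hold.

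Choice continuity needs to be checked only at $\sigma_0$. Let $(x_t,y_t)$ be the receiver's utility vector from the act used in $W(A,\rho_t)$ after the signal $(1-t,1)$. Put $w(t)=-(2x_t+y_t)/3$, so that $|W(A,\rho_t)-w(t)|\le2t$. For $t'<t$, adding the receiver's two optimality conditions gives $x_{t'}\ge x_t$. His condition at $t'$ then gives $x_{t'}+y_{t'}\ge x_t+y_t$. Hence $w(t')\le w(t)$, and so
\[
V(A,\sigma_0)=\inf_{0<t<1}\big[W(A,\rho_t)+2t\big].
\]
Each term is continuous under signal-by-signal convergence of choices. The infimum therefore satisfies choice continuity.

Finally, let $A$ consist of two acts with receiver's utility vectors $(1,-1)$ and $(0,0)$. Then $W(A,\rho_t)=-2t/3$, so $V(A,\sigma_0)=0$. But $\varphi_A(p)=1-2p_1<0$ if $p_1\ge2/3$, and $\varphi_A(p)=0$ otherwise. Every Borel probability $\tau$ with mean $\nu$ puts positive mass on $\{p_1\ge2/3\}$, so $\tau(\varphi_A)<0$. Hence there is no extended representation.

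\paragraph{Remark~\ref{remsilence}.}
Let $v=u$ and $\nu=(\frac13,\frac23)$. Define $V(A,\sigma)=\min_{\pi\trianglerighteq\sigma}W(A,\pi)$ for all $\sigma$, including $o$. The minimum exists by Lemma~\ref{lempool}, because $\varphi_A$ is lower semicontinuous and the spreads of $\tau_\sigma$ form a compact set under weak convergence.

Let $B=c^\sigma(A)$. Its acts have utility vectors $(b+t,b-t)$ with a common $b$. Ex ante, the worst of them for the sender have the largest $t$. After a signal with $s_1>s_2$, the receiver chooses these acts. After any other signal, they are the worst acts for the sender. Hence $W(B,\pi)\ge W(B,o)$ for all $\pi$, and so $V(c^\sigma(A),o)=W(A,\sigma)$. Sender pessimism, betweenness, and menu-independent leakage follow. Axioms 1--3 hold as in Lemma~\ref{lemnec}.

Now let $A$ consist of acts with utility vectors $(\frac12,-\frac34)$ and $(0,0)$. An uninformed receiver chooses the second, so $V(c^o(A),o)=0$. The structure with columns $(1,\frac12)$ and $(0,\frac12)$ gives $V(A,o)\le-\frac1{12}$. Thus Axiom 5 fails.

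\begin{thebibliography}{99}

\bibitem[Alonso and C\^amara(2016)]{AC}
Alonso, R. and O. C\^amara (2016). Bayesian persuasion with heterogeneous priors. \emph{Journal of Economic Theory} 165, 672--706.

\bibitem[Anscombe and Aumann(1963)]{AA}
Anscombe, F. J. and R. J. Aumann (1963). A definition of subjective probability. \emph{Annals of Mathematical Statistics} 34, 199--205.

\bibitem[Blackwell(1953)]{B}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

\bibitem[Chambers et al.(2014)]{CES}
Chambers, C. P., F. Echenique, and E. Shmaya (2014). The axiomatic structure of empirical content. \emph{American Economic Review} 104, 2303--2319.

\bibitem[Chateauneuf et al.(2005)]{CMMT}
Chateauneuf, A., F. Maccheroni, M. Marinacci, and J.-M. Tallon (2005). Monotone continuous multiple priors. \emph{Economic Theory} 26, 973--982.

\bibitem[Dekel et al.(2009)]{DLR}
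Dekel, E., B. L. Lipman, and A. Rustichini (2009). Temptation-driven preferences. \emph{Review of Economic Studies} 76, 937--971.

\bibitem[Delbaen(2002)]{D}
Delbaen, F. (2002). Coherent risk measures on general probability spaces. In \emph{Advances in Finance and Stochastics}, 1--37. Springer.

\bibitem[Dworczak and Pavan(2022)]{DP}
Dworczak, P. and A. Pavan (2022). Preparing for the worst but hoping for the best: Robust (Bayesian) persuasion. \emph{Econometrica} 90, 2017--2051.

\bibitem[Epstein et al.(2007)]{EMS}
Epstein, L. G., M. Marinacci, and K. Seo (2007). Coarse contingencies and ambiguity. \emph{Theoretical Economics} 2, 355--394.

\bibitem[Gilboa and Schmeidler(1989)]{GS}
Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.

\bibitem[Higashi et al.(2025)]{HOT}
Higashi, Y., K. Ozbek, and N. Takeoka (2025). Axiomatic foundations of Bayesian persuasion. arXiv:2512.23409.

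\bibitem[Jakobsen(2021)]{J}
Jakobsen, A. M. (2021). An axiomatic model of persuasion. \emph{Econometrica} 89, 2081--2116.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.

\bibitem[Kitano and Yanagita(2026)]{KY}
Kitano, W. and S. Yanagita (2026). An axiomatic model of robust Bayesian persuasion. arXiv:2608.14017.

\bibitem[Maggis et al.(2018)]{MMS}
Maggis, M., T. Meyer-Brandis, and G. Svindland (2018). Fatou closedness under model uncertainty. \emph{Positivity} 22, 1325--1343.

\bibitem[Strassen(1965)]{S}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\end{thebibliography}

\end{document}
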